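# Single-Pass Graph Contrastive Learning Overfits Benignly Beyond N/log N Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-pass graph contrastive learning takes the positives of each node to be its nearest neighbors in the embedding being trained. The existing guarantee treats these pairs as fixed, although the encoder can also lower the loss by manufacturing neighbors out of noise. This raises a question: *when does a loss that picks its own positives begin to overfit, and what does its minimizer learn afterwards?* We answer it for normalized linear encoders of fixed width, on bounded-degree graphs with $N$ nodes and $F$ Gaussian features, under a mild spectral condition. Overfitting begins at $F\asymp N/\log N$, and we find the minimum loss, with its leading constant, on both sides. Below the threshold, the loss minimizes a Rényi entropy of the embedding. Above it, for all $F=o(N)$, the graph of positive pairs shatters into small cliques and the loss minimizes Shannon entropy instead. The overfitting is benign: in both regimes, a linear probe on a sufficiently wide minimizer comes arbitrarily close to the best supervised linear classifier of the aggregated features.

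## 1 Introduction

Most contrastive methods receive their positive pairs from data augmentation. SP-GCL (Wang et al., 2023) instead embeds the graph once and pairs each node with the nodes closest to it in that embedding. Wang et al. collect these pairs into a *transformed graph*, identify their loss with a factorization of its adjacency matrix, and bound the downstream error through its spectrum.

That argument holds the transformed graph fixed, whereas the graph moves with the weights. The encoder is rewarded for bringing any few nodes together, related or not, and there are superexponentially many groupings to choose from. We therefore ask:

> *How many features does the single-pass loss need in order to manufacture its own positives, and does its minimizer still learn the classes once it can?*

Our contributions are as follows.

- We show that overfitting begins at $F\asymp N/\log N$. This is a logarithmic factor before a projection can distort the limiting distribution of the data.
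- We compute the minimum loss for $F\ll N/\log N$ and for $N/\log N\ll F\ll N$. The two regimes are governed by Rényi and Shannon entropy respectively.
- We prove a downstream guarantee in both regimes, with no homophily assumption. In the second regime, the spectral gap in the earlier guarantee is zero at every minimizer.

## 2 Related Work

**Guarantees for contrastive learning.** The single-pass loss is the spectral loss of HaoChen et al. (2021) with self-selected positives, a device also used by Dwibedi et al. (2021). Bansal et al. (2025) show that population InfoNCE finds the Fisher discriminant subspace of a Gaussian mixture when augmentations are biased towards the correct class. In both of these analyses, the law of the positive pairs does not depend on the encoder.

**Nearest-neighbor functionals.** For a fixed distribution, power-weighted nearest-neighbor lengths estimate Rényi entropy (Penrose and Yukich, 2003; Pál et al., 2010). Hirsch et al. (2020) study their lower tails at exponential speed. Our first regime is a uniform version of the known law of large numbers. Our second involves superexponentially rare configurations, and that law fails at the minimizer.

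**Projection pursuit.** Entropy is a classical projection index (Huber, 1985), and other objectives recover discriminant directions from a nearly linear number of samples (Davis et al., 2021; Grozavescu and Girolami, 2026). Spurious limiting distributions appear only when $F$ is proportional to $N$ (Diaconis and Freedman, 1984; Bickel et al., 2018; Montanari and Zhou, 2022; Huang et al., 2026). These results concern weak limits, which cannot detect the transition found here. We follow Montanari and Zhou in taking first and second moments over projections, and Frieze (1990) in strengthening a second moment bound by concentration. The new step is to make the two moments match below the scale of the point spacing.

## 3 Preliminary

**Notation.** The graph has $N$ nodes, labels $y_i\in\{1,\dots,r\}$, adjacency matrix $A$ with self-loops, degree matrix $D$, and features $X\in\mathbb R^{N\times F}$. The width $K\ge4$ and the number of positives $k\ge1$ are fixed as $N\to\infty$, and $F\ge K+r$. Put
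$$m=K-1,\qquad q=k/(k+1).$$
The unit sphere of $\mathbb R^K$ is $\mathbb S$, with surface measure $\sigma$. A law on $\mathbb S$ is *isotropic* if its second moment is $I/K$. The Rényi and Shannon entropies of a density are
$$h_p(f)=\frac1{1-p}\log\int f^p\,d\sigma,\qquad h_1(f)=-\int f\log f\,d\sigma .$$
Random limits are in probability, $\sim$ means that the ratio tends to one, and "whp" means with probability tending to one.

**Single-pass loss.** For $W\in\mathbb R^{F\times K}$, let $z_i(W)$ be row $i$ of $D^{-1}AXW$ scaled to unit length. Weights that produce a zero row are excluded. Let $\mathcal N_i$ index the $k$ other points nearest to $z_i$. The transformed graph joins $i$ to $\mathcal N_i$, and the loss is
$$-\frac2{Nk}\sum_i\sum_{j\in\mathcal N_i}z_i^\top z_j+\frac1{N^2}\sum_{i,j}(z_i^\top z_j)^2=-2+\frac1K+\mathcal E(W).$$
The excess loss splits as $\mathcal E=\mathcal A+\mathcal U$, where
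$$\mathcal A=\frac1{Nk}\sum_i\sum_{j\in\mathcal N_i}|z_i-z_j|^2,\qquad \mathcal U=\Big\|\frac1N\sum_iz_iz_i^\top-\frac IK\Big\|_F^2 .$$
A *minimizer* is any sequence $\hat W$ with $\mathcal E(\hat W)\le(1+o(1))\inf\mathcal E$. We write $\mathcal A'$ for $\mathcal A$ computed from an independent copy of $X$, with the positives reselected.

## 4 Theoretical Analyses

We first describe the data, then determine the minimizers (Theorems 1 and 2), and finally give the performance guarantee (Theorem 3). All proofs are in the Appendix.

### 4.1 Aggregated Features and Their Embeddings

We condition on the graph and labels. Because embeddings are normalized, we may replace $D^{-1}A$ by the matrix $S$ obtained by scaling each row of $A$ to unit Euclidean length. Let $\tilde x_i$ be row $i$ of $SX$.

**Assumption 1.** The features $x_i\sim\mathsf N(\mu_{y_i},\Sigma)$ are independent, with $\Sigma\succ0$ arbitrary and the numbers $\mu_y^\top\Sigma^{-1}\mu_{y'}$ independent of $N$. Since $W$ absorbs changes of coordinates, we take $\Sigma=I$ and place the fixed means in the first $r$ coordinates. The empirical law of $(y_i,\mathbb E\tilde x_i)$ converges weakly to that of a pair $(Y,T)$.

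**Assumption 2.** The degrees are bounded, and the self-loops have a common weight in $[1/2,2]$. For some $C$ and $\gamma\in(0,1]$, the matrix $A$ has at most $CNt^\gamma$ eigenvalues in $[-t,t]$ for every $t\ge N^{-\gamma}$.

**Remark.** Some spectral condition is needed, since $\mathcal A\equiv0$ on a disjoint union of $(k+1)$-cliques with unit self-loops. Assumption 2 holds for the edgeless graph, which gives an ordinary Gaussian mixture. It holds whp for random regular graphs of fixed degree at least three, by eigenvalue rigidity (Huang and Yau, 2024).

It also holds for *every* bounded-degree graph, with probability as close to one as desired, if the self-loop weight is drawn uniformly from $[1-\eta,1+\eta]$ for any fixed small $\eta$. Indeed, then $\mathbb E\sum_j|\lambda_j(A)|^{-1/2}\le2N/\sqrt\eta$, and Markov's inequality gives $\gamma=1/2$.

For $W$ of rank $K$, let $f_W$ be the density of the direction of $W^\top(T+g)$, where $g$ is an independent standard Gaussian vector. Let $\mathcal F$ be the set of those $f_W$ that are isotropic. It contains the uniform density, does not depend on $N$ or $F$, and is compact (Appendix A.1). Put $h_p^*=\min_{\mathcal F}h_p$.

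### 4.2 Minimizers of the Single-Pass Loss

With $v_m$ the volume of the unit ball of $\mathbb R^m$, define
$$b_1=\frac{v_m^{-2/m}}k\sum_{j=1}^k\frac{\Gamma(j+2/m)}{\Gamma(j)},\qquad b_2=\Big(\frac{\pi e}m\Big)^{m/2}\frac{(k+1)^{m/(2k)}}{e\,(k!)^{1/k}} .$$
Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Below the Threshold).** *If $F\log N/N\to0$, then*
$$\inf\mathcal E\sim b_1\Big(\frac{\exp h^*_{1-2/m}}N\Big)^{2/m}.$$
*For every minimizer, $f_{\hat W}$ approaches the set $\arg\min_{\mathcal F}h_{1-2/m}$ in the uniform norm, and $\mathcal A(\hat W)/\mathcal A'(\hat W)\to1$.*

**Theorem 2 (Above the Threshold).** *If $F\log N/N\to\infty$ and $F/N\to0$, then*
$$\inf\mathcal E\sim\Big(\frac{\exp h_1^*}{b_2N}\Big)^{2/(m-\alpha)},\qquad \alpha=\frac{KF}{qN}.$$
*For every minimizer:*

1. *$f_{\hat W}$ approaches the set $\arg\min_{\mathcal F}h_1$ in the uniform norm;*
2. *$\mathcal A(\hat W)/\mathcal A'(\hat W)\to0$;*
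3. *all but $o(N)$ nodes lie in components of the transformed graph that are $(k+1)$-cliques.*

**Remark.** The formula expresses a balance. At resolution $\epsilon$ there are about $\epsilon^{-KF}$ encoders. A sample with profile $f$ forms clusters of $k+1$ points at that resolution with probability about $(b_2N\epsilon^me^{-h_1(f)})^{qN}$. The minimum is reached when the product is one. Choosing the profile costs only a factor $e^{O(F)}$, while lowering its entropy gains a factor exponential in $N$. Thus the cheapest way to manufacture neighbors is to start from an embedding that is already concentrated.

### 4.3 Performance Guarantee for the Linear Probe

For $B\in\mathbb R^{F\times r}$, let $\operatorname{err}(B)$ be the fraction of nodes misclassified by the largest coordinate of $B^\top\tilde x_i$, with ties given to the first index. A linear probe $B'\in\mathbb R^{K\times r}$ on the embedding $z(W)$ has error $\operatorname{err}(WB')$. Let $\Pi_W$ be the orthogonal projection onto the column space of $W$.

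**Theorem 3 (Benign Overfitting).** *For every $\delta>0$ there is $K_0$, depending only on $\delta$, $r$ and the law of $T$, such that the following holds for $K\ge K_0$. In the regime of either Theorem 1 or Theorem 2, every minimizer satisfies whp*
$$\mathbb E_T|T-\Pi_{\hat W}T|\le\delta,\qquad \min_{B'}\operatorname{err}(\hat WB')\le\min_B\operatorname{err}(B)+\delta .$$

**Remark.** The first inequality says that the minimizer retains almost all of the discriminant signal, whatever the unknown covariance. The bound of Wang et al. divides by the $(K+1)$-th Laplacian eigenvalue of the transformed graph, which vanishes at the minimizers of Theorem 2 by part 3.

The range of $F$ cannot be extended to $F\ge N$. In that case, if $A$ is invertible and $K$ divides $N$, any split of the nodes into $K$ equal parts can be mapped to an orthonormal basis. This gives $\mathcal E=0$ regardless of the labels.

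## 5 Connection with Existing Observations

Wang et al. report that accuracy hardly changes as the number of positives ranges from 2 to 18. This is consistent with our results, since neither entropy problem involves $k$. Their benchmarks lie on both sides of the threshold: $F\log N/N$ is about $0.25$ for PubMed and $2.6$ for Coauthor-Physics. These comparisons are only qualitative, because their encoders are nonlinear and very wide.

## 6 Conclusion

With a normalized linear encoder, the single-pass loss performs minimum-entropy projection pursuit. Beyond $N/\log N$ features, its minimizer manufactures positives that are far closer than they would be on fresh data. The cost of doing so is again an entropy, and so the minimizer still retains the class signal.

## 7 Limitation and Future Work

- We do not determine the minimizers when $F\log N/N$ has a finite positive limit, or when $F/N$ has a limit in $(0,1)$.
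- The results concern global minimizers at fixed width. We do not show that gradient descent reaches them, and $K_0$ is not explicit.
- Nonlinear encoders, non-Gaussian noise and unbounded degrees remain open.

## A Appendix: Detailed Proofs

Throughout, $F=o(N)$, and $C,c>0$ are constants independent of $N$ and $F$. We write $U(W)=SXW$, with rows $u_i$. A *$\delta$-perturbation* of a configuration in $\mathbb S^N$ moves each point by at most $\delta$.

A *grid of mesh $\tau$* is the radial projection of a regular subdivision of the surface of a cube. Its cells have diameter at most $\tau$ and measure at least $c\tau^m$. An *assignment* $a$ sends each node to a cell, and $f_a$ is its histogram density. Under $P_a$, the points are independent and uniform in their assigned cells.

We use the pointwise inequality between Gaussian densities
$$\mathsf N(v,\Sigma_1)\le(\det\Sigma_2/\det\Sigma_1)^{1/2}\,\mathsf N(v,\Sigma_2)\qquad(0\prec\Sigma_1\preceq\Sigma_2).\tag{1}$$

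### A.1 Basic Lemmas

Put $H=N\mathcal A$. Let $R_i$ be the distance from $z_i$ to its $k$-th nearest neighbor. Let $\chi_t$ count the points that have more than $k$ other points within distance $t$.

**Lemma 1.**

*(a) $\sum_iR_i^m\le C$, and any $n$ points contribute at most $Cn^{1-2/m}$ to $H$.*

*(b) Adding, deleting or moving $n$ points alters the $k$ nearest-neighbor distances of at most $Cn$ points. It changes $H$ by at most $Cn^{1-2/m}$ and $\chi_t$ by at most $Cn$.*

*(c) A $\delta$-perturbation changes $\sqrt{\mathcal A}$ by at most $2\delta$.*

*Proof.* (a) Consider the open balls with centers $z_i$ and radii $R_i/2$. If $k+1$ of them met, the center of the largest would have $k$ other points at distance less than its $R_i$. So the balls overlap at most $k$ times, and comparing volumes gives the first claim. Hölder's inequality gives the second, since $m\ge3$.

(b) It suffices to consider additions. A new point $x$ affects $z_i$ only if $|z_i-x|<R_i$. Following Stone (1977), cover $\mathbb R^K$ by $C$ cones with apex $x$ and angular diameter at most $60^\circ$. In each cone, the farthest affected point has all the other affected points at distance less than its $R_i$. Hence each cone contains at most $k$ affected points, and (a) bounds the change in $H$. The ball of radius $t$ about $x$ is covered by $C$ sets of diameter $t$. Each contains at most $k+1$ points not already counted by $\chi_t$.

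(c) Each ordered neighbor distance changes by at most $2\delta$. Apply Minkowski's inequality. ∎

**Lemma 2.** *We have $\|SX\|\le C\sqrt N$ whp. Uniformly over $\|W\|\le1$ with any fixed number of columns, the bounded-Lipschitz distance between the empirical law of $(y_i,W^\top\tilde x_i)$ and the law of $(Y,W^\top(T+g))$ tends to zero.*

*Proof.* The first claim follows from $\|S\|\le C$ and the norm bound for Gaussian matrices. It gives tightness, so it suffices to treat one bounded Lipschitz test function. Its empirical average is $C$-Lipschitz in $W$ whp, and $CN^{-1/2}$-Lipschitz in $X$. For fixed $W$, a deviation $t$ from the mean thus has probability at most $2e^{-cNt^2}$. A $t$-net has $e^{o(N)}$ elements, and the means converge uniformly by Assumption 1. ∎

**Lemma 3.** *There is $c_*>0$ such that the set $\mathcal W$ of $F\times K$ matrices with singular values in $[c_*,1]$ satisfies (a) below.*

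*(a) Whp, every $W$ with $\mathcal U(W)\le1/(4K^2)$ is a multiple of a matrix in $\mathcal W$. So is every $W$ with $f_W$ isotropic.*

*(b) Let $f>0$ be isotropic and $\theta>0$. Every law sufficiently close to $f$ in the weak topology is made isotropic by a map $z\mapsto\Lambda z/|\Lambda z|$ with $\Lambda$ symmetric and $\|\Lambda-I\|\le\theta$.*

*Proof.* (a) After rotating the embedding, write $W=O\operatorname{diag}(w_1,\dots,w_K)$ with $O^\top O=I$ and $w_1\ge\dots\ge w_K\ge0$. Put $v_i=O^\top\tilde x_i$. By Lemma 2 there is $R$, independent of $O$, such that all but $N/(4K)$ nodes have $|v_{i1}|\ge1/R$ and $|v_{iK}|\le R$. Therefore
$$\frac1{2K}\le\frac1N\sum_iz_{iK}^2\le\frac1{4K}+R^4(w_K/w_1)^2 .$$
The same argument applies to $f_W$.

(b) We use Tyler's (1987) functional $\phi_\nu(E)=\int\log(z^\top e^Ez)\,d\nu$ on traceless symmetric matrices. Strict concavity of the logarithm gives
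$$\phi_f(E)>\int z^\top Ez\,f\,d\sigma=0\qquad(E\ne0).\tag{2}$$
For $\nu$ close to $f$, the functional $\phi_\nu$ is thus positive on a prescribed small sphere about $0$, and has a local minimum $E$ inside. Put $\Lambda=e^{E/2}$. For every traceless symmetric $E'$, the derivative of $\int\log(z^\top\Lambda e^{tE'}\Lambda z)\,d\nu$ vanishes at $t=0$. This is the required isotropy. ∎

The density $f_W$ depends only on the *parameter* $(W_s,W^\top W)$, where $W_s$ consists of the first $r$ rows of $W$. The parameters of $\mathcal W$ form a fixed compact set. On it, $f_W(z)$ is jointly continuous and lies in $[1/C,C]$. In particular, $\mathcal F$ is compact. On any fixed grid, Lemma 2 shows that the histograms of all $o(1)$-perturbations of $z(W)$ approach the cell averages of $f_W$, uniformly over $\mathcal W$.

**Lemma 4.** *Let $c_0=\min(\gamma,1/(12m))$. After deleting $O(N^{1-c})$ rows of $S$, the matrix $\Theta=SS^\top$ satisfies*
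$$\Theta\succeq N^{-c_0}I,\qquad\log\det(I+\eta^2\Theta^{-1})\le C\eta^\gamma N\quad\text{for all }\eta>0 .$$

*Proof.* Let $t=N^{-c_0/5}$, and let $\Pi$ project onto the left singular directions of $S$ with singular value above $t$. Its rank is $n\ge N(1-Ct^\gamma)$. By restricted invertibility (Spielman and Srivastava, 2012), an $N\times N$ projection of rank $n$ has a principal submatrix of size at least $\lfloor(1-t)^2n\rfloor$ with least eigenvalue at least $t^2n/N$. Keep those rows. Since $SS^\top\succeq t^2\Pi$ before deletion, the first claim follows.

By interlacing and the first claim, at most $CNs^\gamma$ eigenvalues of $\Theta$ are below $s^2$, now for every $s>0$. Integration by parts bounds the log determinant by
$$\int_0^\infty CNs^\gamma\frac{2\eta^2}{s(s^2+\eta^2)}\,ds\le C\eta^\gamma N.\qquad∎$$

By Lemma 1, the deletion changes $\mathcal A$ by $O(N^{-2/m-c})$ and $\chi_t$ by $o(N)$. Propositions 1–3 below concern values $\mathcal A=N^{-2/m-o(1)}$, and their formulas are asymptotically unchanged when $N$ is replaced by $N-O(N^{1-c})$. We therefore work with the retained rows in Sections A.2–A.5, and still call their number $N$.

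### A.2 A Union Bound over Encoders

**Lemma 5.** *Let $\kappa>0$, and fix a sufficiently fine grid. Let $\delta\in(0,1]$ and a Borel set $B\subset\mathbb S^N$ depend on $N$. The probability that $B$ contains all $\delta$-perturbations of $z(W)$ for some $W\in\mathcal W$ is at most*
$$o(1)+\delta^{-KF}e^{\kappa N}\max_aP_a(B).$$

*Proof.* **Passing to a net.** Put $\rho=F/N$. A $c\rho\delta$-net of $\mathcal W$ has $\delta^{-KF}e^{o(N)}$ elements. Whp each $W$ has a net point $W'$ with $\|U-U'\|_F\le\rho\delta\sqrt N$.

Let $J=\{i:|z_i-z_i'|>\delta\}$. For $i\in J$ we have $\delta|u_i|\le2|u_i-u_i'|$, so $\sum_J|u_i|^2\le4\rho^2N$. The limit laws in Lemma 2 have uniformly bounded densities on $\mathcal W$, so $|J|=o(N)$ uniformly.

To handle the nodes of $J$, fix $\eta>0$ and define measures on $\mathbb S$ by
$$\mathsf K_u(dy)=\boldsymbol\delta_{u/|u|}(dy)+\eta^{m+1}\delta^{-m}e^{-\operatorname{dist}(u,\mathbb Ry)^2/\delta^2}\sigma(dy),$$
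where $\boldsymbol\delta$ denotes a point mass. If $i\in J$ and $|y-z_i|\le\delta$, then $\operatorname{dist}(u_i',\mathbb Ry)\le3|u_i-u_i'|$. Use the point mass outside $J$ and the density on $J$. For $W$ as in the statement, this gives
$$\Big(\bigotimes_i\mathsf K_{u_i'}\Big)(B)\ge(c\eta^{m+1})^{|J|}e^{-9\rho^2N}=e^{-o(N)}.$$
By Markov's inequality, it remains to bound the expectation of the left side by $e^{\kappa N/2}\max_aP_a(B)$ for each fixed $W'$.

**Removing the dependence.** By (1) and Lemma 4, we may replace $U'$ by $U'+\eta G$ at a cost $e^{C\eta^\gamma N}$, where $G$ is an independent standard Gaussian matrix. Given $U'$, the rows are now independent.

Let $p_v$ be the density of the direction of $v+\eta g$. Integrating the Gaussian on $y^\perp$ shows that $\mathbb E\,\mathsf K_{v+\eta g}$ has density at most $p_v+\eta$. Let $\bar p_v$ be the supremum of $p_v$ on each cell. If $|y-y'|\le\tau$ and $s\ge0$, then $|sy'-v|^2\ge|sy-v|^2-\tau(s^2+|v|^2)$. Polar coordinates therefore give
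$$1\le\int\bar p_v\,d\sigma\le\mathbb E\exp\frac{\tau(|v+\eta g|^2+|v|^2)}{2\eta^2}.$$
The measure with density $\prod_i(\bar p_{u_i'}+\eta)$ is a nonnegative combination of the $P_a$. For $\tau\le c\eta^2$, its expected total mass is at most
$$(1+C\eta)^N\,\mathbb E\exp\frac{\tau(\|U'+\eta G\|_F^2+\|U'\|_F^2)}{2\eta^2}\le e^{CN(\eta+\tau/\eta^2)},$$
because $U'$ has bounded covariance and a mean of norm $O(\sqrt N)$. Choose $\eta$ small, and then $\tau$ small. ∎

### A.3 Below the Threshold

**Proposition 1.** *If $F\log N=o(N)$, then*
$$\sup_{W\in\mathcal W}\Big|N^{2/m}\mathcal A(W)-b_1\int f_W^{1-2/m}d\sigma\Big|\to0 .$$

*Proof.* Truncate each rescaled distance $N^{1/m}|z_i-z_j|$ at $R$. By Lemma 1(a), this changes $N^{2/m}\mathcal A$ by at most $CR^{2-m}$. By Lemma 1(b), moving one point changes the truncated statistic by at most $CR^2/N$.

Consider $P_a$ on a fixed grid, with $1/C\le f_a\le C$. Away from cell boundaries, the number of other points within $tN^{-1/m}$ of $z_i$ is asymptotically Poisson with mean $v_mf_a(z_i)t^m$. The $j$-th rescaled distance is thus asymptotically $(G_j/(v_mf_a(z_i)))^{1/m}$, where $G_j$ has the Gamma$(j)$ law. This determines the mean of the truncated statistic. Taking $R$ large and applying McDiarmid's inequality gives, for large $N$,
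$$P_a\Big(\Big|N^{2/m}\mathcal A-b_1\int f_a^{1-2/m}\Big|>\theta\Big)\le e^{-c_\theta N},$$
with $c_\theta$ independent of the grid.

Apply Lemma 5 with $\kappa<c_\theta$ and $\delta=1/N$ to the set of configurations that have this deviation and a histogram in $[1/C,C]$. Here $\delta^{-KF}=e^{o(N)}$. Take the grid fine enough that the cell averages approximate every $f_W$. Lemma 1(c) then bounds the supremum by $2\theta$ whp. ∎

### A.4 The Probability of Clustering

In this section and the next, assume the regime of Theorem 2. Define
$$\epsilon_N(h)=\Big(\frac{e^h}{b_2N}\Big)^{1/(m-\alpha)},\qquad\Psi(\epsilon,h)=qN\big(\log(b_2N\epsilon^m)-h\big).$$
Then
$$\Psi(\epsilon,h)+KF\log(1/\epsilon)=qN(m-\alpha)\log\frac{\epsilon}{\epsilon_N(h)}.\tag{3}$$
We always take $\epsilon\asymp\epsilon_N(0)$. Hence $\epsilon=N^{-1/m-o(1)}$ and $N\epsilon^m\asymp\epsilon^\alpha\to0$.

An isolated group of $k+1$ points with centroid $\bar z$ contributes $H_0=(2/q)\sum|z_i-\bar z|^2$ to $H$. Put $\beta=mq/(2\epsilon^2)$. For points in $\mathbb R^m$, one of which is fixed, Gaussian integration gives
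$$w:=\int e^{-\beta H_0}=(k+1)^{m/2}\Big(\frac{\pi\epsilon^2}m\Big)^{mk/2},\qquad b_2\epsilon^m=e^{m/2-1}\Big(\frac w{k!}\Big)^{1/k}.\tag{4}$$
On the sphere, the same integral is $(1+o(1))w$.

**Lemma 6.** *The following hold uniformly over assignments with $f_a\le C$.*

*(a) For a fixed grid and fixed $s\ge0$,*
$$\mathbb E_{P_a}\big[e^{s\chi_\epsilon}\mathbf 1\{\mathcal A\le\epsilon^2\}\big]\le\exp\big(\Psi(\epsilon,h_1(f_a))+o(N)\big).$$

*(b) Take a grid of mesh $\tau\asymp N^{-1/(3m)}$, and let $\ell=c_1N^{-1/m}$. Let $B_*$ be the set of configurations with $\mathcal A\le\epsilon^2$ and at most $k+1$ points in each ball of radius $\ell$. For any $\kappa>0$, if $c_1$ is small and $N$ is large, then*
$$P_a(B_*)\ge\exp\big(\Psi(\epsilon,h_1(f_a))-\kappa N\big).$$

*Proof.* (a) The integrand is symmetric in the points. An i.i.d. sample from $f_a$ has the cell counts of $a$ with probability at least $N^{-C}$. On that event,
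$$\prod_if_a(z_i)=e^{-qNh_1(f_a)}\prod_if_a(z_i)^{1/(k+1)}.$$
The expectation is therefore at most $N^Ce^{-qNh_1(f_a)+\beta N\epsilon^2}Z$, where
$$Z=\int e^{-\beta H+s\chi_\epsilon}\prod_if_a(z_i)^{1/(k+1)}\,d\sigma^N .$$

Join two points if one is a positive of the other, or if they are within distance $\epsilon$. Every component has at least $k+1$ points, and the integrand factors over components. Let $w_n$ be the corresponding integral over connected configurations of $n$ points.

The arithmetic–geometric mean inequality and rotation invariance give $w_{k+1}\le(1+o(1))w$. For larger $n$, sum over the $n^{n-2}$ spanning trees. A tree edge of length $d$ contributes at most $e^{-\beta d^2/k}+\mathbf 1\{d\le\epsilon\}$, whose integral is $O(\epsilon^m)$. Thus $w_n\le C^nn!\,\epsilon^{m(n-1)}$.

By the exponential formula for set partitions, for every $x>0$,
$$Z\le N!\,x^{-N}\exp\sum_{n\ge k+1}\frac{w_nx^n}{n!}.$$
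Choose $x^{k+1}=k!N/w$. Then $x\epsilon^m\asymp(N\epsilon^m)^{1/(k+1)}\to0$, so the sum is at most $N/(k+1)+o(N)$. Stirling's formula and (4) give the claim.

(b) In each cell, set aside at most $k$ points and divide the rest into groups of $k+1$. For a cell with $n$ points, the logarithm of the number of groupings is
$$qn\big(\log n-1-k^{-1}\log k!\big)+O(\log N).$$
Call the first point of each group, and each point set aside, an *anchor*. Require the anchors to be at least $5\ell$ from each other and from the cell boundaries. Placing them one at a time shows that this has probability at least $(1-Cc_1^m-o(1))^N$. Require every other point to be within $\ell$ of its anchor. The ball condition then holds, and different groupings give disjoint events.

Use exponential coordinates at each anchor. The exponential map is 1-Lipschitz and has Jacobian $1-o(1)$ here. Let $\epsilon'=(1-\theta)\epsilon$, with corresponding $\beta'$ and $w'$. Give the displacements in each group the law proportional to $e^{-\beta'H_0}$, restricted to lengths at most $\ell$. Since $\ell/\epsilon\to\infty$, its normalizing constant is $(1+o(1))w'$.

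There are $n_0=N/(k+1)-O(N^{1/3})$ groups. By the law of large numbers, $\beta'\sum H_0=n_0mk/2+o(N)$ on a set of probability $1-o(1)$. This set has volume $(w'e^{mk/2})^{n_0}e^{o(N)}$, and on it $\sum H_0\le(1+o(1))N\epsilon'^2$. By Lemma 1(a), the $O(N^{1/3})$ points set aside add $o(N\epsilon^2)$ to $H$. So $\mathcal A\le\epsilon^2$.

Each non-anchor has density $1/\sigma(\text{cell})$ under $P_a$. Multiplying these factors and using (4),
$$\log P_a(B_*)\ge\Psi(\epsilon',h_1(f_a))-Cc_1^mN-o(N).$$
Take $\theta$ and $c_1$ small. ∎

**Proposition 2.** *Whp, uniformly over $W\in\mathcal W$:*

*(a) $\mathcal A(W)\ge(1-o(1))\,\epsilon_N(h_1(f_W))^2$.*

*(b) For each fixed $R$, if $\mathcal A(W)\le R^2\epsilon_N(0)^2$, then $\chi_{R\epsilon_N(0)}=o(N)$.*

*Proof.* (a) Fix $h$ and a small $\theta>0$. Put $\delta=\theta\epsilon_N(h)$ and $\epsilon=(1-\theta)\epsilon_N(h)$. Suppose that $h_1(f_W)\ge h$ and $\sqrt{\mathcal A(W)}\le(1-3\theta)\epsilon_N(h)$. On a fine grid, all $\delta$-perturbations of $z(W)$ then lie in
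$$\{\mathcal A\le\epsilon^2,\ f_a\le C,\ h_1(f_a)\ge h-\kappa\}.$$
By Lemma 5, Lemma 6(a) and (3), such a $W$ exists with probability at most
$$o(1)+\exp\big(qmN\log(1-\theta)+2\kappa N+o(N)\big).$$
This tends to zero for small $\kappa$. Since $h_1(f_W)$ is bounded, finitely many values of $h$ suffice for any given accuracy.

(b) Apply the same lemmas with $\delta=\epsilon_N(0)$, $\epsilon=(R+2)\delta$ and the set $\{\mathcal A\le\epsilon^2,\ f_a\le C,\ \chi_\epsilon\ge\theta N\}$. The bound is $o(1)+e^{CN-s\theta N}$, with $C$ independent of $s$. Take $s$ large. ∎

### A.5 Existence of a Clustering Encoder

**Proposition 3.** *Fix $W_s$ and $\Omega\succ0$ with $W_s^\top W_s+\Omega\preceq I$. For $V\in\mathbb R^{(F-r)\times K}$ with orthonormal columns, let*
$$W(V)=\begin{pmatrix}W_s\\V\Omega^{1/2}\end{pmatrix}.$$
*These weights share one density $f$. For every $\theta>0$, whp some $V$ satisfies $\sqrt{\mathcal A(W(V))}\le(1+2\theta)\epsilon_N(h_1(f))$.*

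*Proof.* Let $\epsilon=(1+\theta)\epsilon_N(h_1(f))$ and $\lambda=\log(1/\epsilon)$. Fix $\kappa>0$ with $5\kappa<qm\log(1+\theta)$. Use the grid and the set $B_*$ of Lemma 6(b), and write $U(V)=U(W(V))$.

**Step 1: a weighted count.** Call $U\in\mathbb R^{N\times K}$ *regular* if:

- $\|U\|_F^2\le CN$;
- the histogram of its row directions is at most $C$;
- after each direction is rounded to the center of its cell, the empirical law of the rows is within $\eta_N$ of the limit law in Lemma 2.

Regularity depends only on the row lengths and the assignment $a(U)$. If $C$ is large and $\eta_N\to0$ slowly, then $U(V)$ is regular whp for each fixed $V$. The first and third conditions follow from Lemma 2. For the second, each row direction has a bounded density and depends on boundedly many others. Each cell count thus has mean and variance $O(N^{2/3})$. Chebyshev's inequality and a union bound over the $O(N^{1/3})$ cells apply.

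Define
$$L(U)=\frac{\mathbf 1\{U\text{ is regular and its directions lie in }B_*\}}{P_{a(U)}(B_*)},\qquad\mathcal Z=\int L(U(V))\,dV,$$
where $dV$ is the uniform probability measure. Regular histograms converge weakly to $f$, and entropy on $\mathbb S$ is weakly upper semicontinuous. So Lemma 6(b) and (3) give
$$L\le e^{KF\lambda-2\kappa N}.\tag{5}$$

**Step 2: the mean, and well-separated pairs.** Under Lebesgue measure, the directions have law $P_a$ given the row lengths and the assignment. Hence $L$ has average one on each regular fiber, meaning a set of matrices with given regular lengths and assignment.

Such a fiber has diameter at most $C\tau\sqrt N$. By Lemma 4, the log density of $U(V)$ varies on it by at most $CN^{1+c_0}\tau$. Therefore
$$\mathbb E\mathcal Z=\mathbb EL(U(V))=\exp\big(O(N^{1-c_0})\big).\tag{6}$$

For a pair $V,V'$, put $Q=V^\top V'$ and $\Delta=\Omega^{1/2}(I-Q^\top Q)\Omega^{1/2}$. Let $1\ge s_1^2\ge\dots\ge s_K^2$ be the eigenvalues of $\Delta$, which are positive for almost every pair. The joint covariance of $U(V)$ and $U(V')$ has least eigenvalue at least
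$$cN^{-c_0}(1-\|Q\|)\ge c'N^{-c_0}s_K^2.$$
If $s_K\ge N^{-c_0}$, the same argument on pairs of fibers gives
$$\mathbb E[L(U(V))L(U(V'))]\le\exp(CN^{1+3c_0}\tau)\le\exp(CN^{1-c_0}).\tag{7}$$

**Step 3: perturbations destroy clusters.** Put
$$\omega=\log(\ell/\epsilon),\qquad\xi_j=\max(\log(s_j/\epsilon),0),\qquad M=qN\sum_{j=1}^m\min(\xi_j,\omega).$$
Condition on the first $r$ columns of $X$ and on the product of the remaining columns with $V$. This fixes $U(V)$ and leaves $U(V')$ Gaussian with covariance $\Theta\otimes\Delta$. We claim that for every $\zeta>0$,
$$\mathbb P\big(L(U(V'))>0\mid\cdot\,\big)\le\exp\big(C_\zeta N-(1-\zeta)M\big).\tag{8}$$

Lemma 4 implies $\det\Theta\ge e^{-CN}$. By (1), at a cost $e^{CN}$ we may take the rows to be independent with covariance $\|\Theta\|\Delta$. Work in the eigenbasis of $\Delta$. Each row density is at most a constant times a mixture of uniform densities on boxes with sides $\min(s_j,\ell)$. It therefore suffices to prove (8) for independent rows that are uniform in arbitrary such boxes. We may assume that the product of the boxes contains some $U^*$ with $L(U^*)>0$.

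Let $U$ be any matrix in this product with $L(U)>0$, and let $R$ be a large constant. Join two of its directions when they are within $R\epsilon$, which is less than $\ell$. This graph has degrees at most $k$. Since $\mathcal A\le\epsilon^2$, at most $kN/R^2$ vertices lie in components of size at most $k$. A spanning forest thus has at least $qN-kN/R^2$ edges.

Delete the vertices with $|u_i|\notin[1/R,R]$ or $|z_{iK}|<1/R$. By regularity, their fraction is small for large $R$, uniformly in the eigenbasis. A forest with at least $(1-\zeta)qN$ edges remains.

For each remaining edge $ij$, the directions of $U^*$ satisfy $|z_i^*-z_j^*|\le CR\ell$. By the ball condition for $U^*$, such pairs form a fixed graph of bounded degree. Hence only $e^{CN}$ forests can occur.

Fix one of them, root it, and reveal parents before children. A child $u_i$ must lie within $R^2\epsilon$ of the line through its parent's direction $y$, where $|y_K|\ge1/R$. Given $u_{iK}$, each of its other $m$ coordinates is confined to an interval of length $CR^3\epsilon$. The conditional probability is at most
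$$\prod_{j=1}^m\min\Big(1,\frac{C\epsilon}{\min(s_j,\ell)}\Big)\le Ce^{-M/(qN)}.$$
Multiplying over edges and summing over forests proves (8).

**Step 4: nearly dependent pairs.** Suppose that $s_K<N^{-c_0}$, and put $\Xi=F\sum_{j=1}^K\xi_j$. We show that the probability in (8) is at most $e^{\kappa N-\Xi}$. This is trivial if $\Xi\le\kappa N$, so assume otherwise.

We have $m\omega=\alpha\lambda+O(1)$. Thus $\omega\to\infty$, $\omega=o(\lambda)$ and $qNm\omega\sim KF\lambda$. Also $\xi_1\ge\kappa N/(KF)\to\infty$. Hence $M/N\to\infty$, and the bound in (8) is at most $e^{-(1-2\zeta)M}$.

Let $\bar t=m^{-1}\sum_{j\le m}\min(2\xi_j/\lambda,1)$. Since $2\omega\le\lambda$,
$$M\ge qNm\omega\,\bar t=(1+o(1))KF\lambda\,\bar t .$$
Each $\xi_j$ is at most $\lambda$, so $\sum_{j\le m}\xi_j\le m\lambda\bar t$. The hypothesis on $s_K$ and the bound $\lambda\le\log N$ give $\xi_K\le(1-c_0)\lambda$. As $c_0\le1/2$ and $\xi_K$ is the smallest of the $\xi_j$,
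$$\xi_K\le(1-c_0)\lambda\min(2\xi_K/\lambda,1)\le(1-c_0)\lambda\bar t .$$
Thus $\Xi\le(K-c_0)F\lambda\bar t$. For small fixed $\zeta$, we get $(1-2\zeta)M\ge\Xi$, as required.

Combining this with (5) gives
$$\mathbb E[L(U(V))L(U(V'))]\le e^{-\kappa N}\,\mathbb E\mathcal Z\,\prod_{j=1}^K\max(s_j,\epsilon)^{-F}.\tag{9}$$

Put $d=F-r$. For independent uniform $V,V'$, the determinant $\det(I-Q^\top Q)$ has Wilks' distribution. That is, it is distributed as a product of independent Beta$((d-K-j+1)/2,\,K/2)$ variables, $1\le j\le K$. Its moment of order $-(d-2K)/2$ is therefore at most $d^C$. The product in (9) is at most $\epsilon^{-K(r+2K)}(\det\Delta)^{-(d-2K)/2}$, so its average over all pairs is $e^{O(F+\log N)}=e^{o(N)}$. The pairs of this step thus contribute $o(1)$ to $\mathbb E\mathcal Z^2$.

**Step 5: high probability.** By (6), (7) and Step 4,
$$\mathbb P(\mathcal Z>0)\ge(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2\ge\exp(-CN^{1-c_0}).$$
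Apply McDiarmid's inequality to the number of rows of $X$ that must be changed to make $\mathcal Z>0$. It shows that this number is whp at most $N^{1-c_0/3}$.

For the changed features, a positive-measure set of $V$ has $\mathcal A\le\epsilon^2$. Choose one that produces no zero row with the original features. Since degrees are bounded, restoring those features moves $O(N^{1-c_0/3})$ embedded points. By Lemma 1(b), this changes $\mathcal A$ by $O(N^{-2/m-c})=o(\epsilon^2)$. ∎

### A.6 Proof of Theorems 1 and 2

For Theorem 1, put $p=1-2/m$ and $e_N(h)=b_1(e^h/N)^{2/m}$. For Theorem 2, put $p=1$ and $e_N(h)=\epsilon_N(h)^2$. In both cases $e_N(h')/e_N(h)\to e^{2(h'-h)/m}$.

**Upper bound.** Choose a parameter whose density $f^*\in\mathcal F$ attains $h_p^*$. In the first regime, apply Proposition 1 to it. In the second, apply Proposition 3 to an arbitrarily close parameter with $\Omega\succ0$. For any $\theta>0$, we obtain whp a weight $W$ with $\mathcal A(W)\le(1+\theta)e_N(h_p^*)$, whose empirical embedding law is as close to $f^*$ as we wish.

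Lemma 3(b) gives $\Lambda$ with $\|\Lambda-I\|\le\theta$ and $\mathcal U(W\Lambda)=0$. The induced map on $\mathbb S$ is $(1+C\theta)$-Lipschitz. Hence $\inf\mathcal E\le(1+o(1))e_N(h_p^*)$.

**Lower bound.** It follows that $\mathcal U(\hat W)\to0$, so by Lemma 3(a) we may scale $\hat W$ into $\mathcal W$. By Lemma 2 and compactness, its parameter approaches the set of parameters with isotropic density. Proposition 1 or 2(a) gives
$$\mathcal E(\hat W)\ge\mathcal A(\hat W)\ge(1-o(1))\,e_N(h_p(f_{\hat W})).$$
Together with the upper bound, this gives $h_p(f_{\hat W})\to h_p^*$ and $\inf\mathcal E\sim\mathcal A(\hat W)\sim e_N(h_p^*)$. By compactness, the parameter of $\hat W$ approaches the set of optimal parameters.

**Fresh features.** Condition on $\hat W$ and rotate the noise coordinates, so that only $K+r$ fresh features matter. Proposition 1 then gives
$$\mathcal A'(\hat W)\sim b_1N^{-2/m}\int f_{\hat W}^{1-2/m}.$$
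Both claims about $\mathcal A/\mathcal A'$ follow.

**Shattering.** In the second regime, let $\epsilon=\epsilon_N(0)$ and fix a large $R$. By Markov's inequality and Proposition 2(b), all but $O(N/R^2)+o(N)$ points have $k$ other points within $R\epsilon$ and no further point within $4R\epsilon$. Such a point and its neighbors form a group of $k+1$ points that choose exactly one another. Each point outside these groups is joined to at most $k$ of the groups. Letting $R\to\infty$ proves part 3. ∎

### A.7 Proof of Theorem 3

Regard $T$ as a bounded vector in $\mathbb R^r$. For $0\preceq M\preceq I_r$, let $J(M)$ be the Kullback–Leibler divergence of $M^{1/2}T+g$ from the centered Gaussian with the same second moment. The function $J$ is continuous. This kind of divergence is unchanged by invertible linear maps and by appending independent centered Gaussian coordinates. For $W^\top(T+g)$ it therefore equals $J(M_W)$, where $M_W$ is the top left $r\times r$ block of $\Pi_W$.

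**Maximizers of $J$.** The pair $(v,v')=(M^{1/2}T+g,\ (I-M)^{1/2}T+g')$ has divergence $J(I)$. By the chain rule, $J(M)\le J(I)$. Equality requires that, given $v$, the vector $v'$ be Gaussian with mean linear in $v$.

A bounded variable plus an independent Gaussian is Gaussian only if the bounded variable is constant. Hence $(I-M)^{1/2}T$ is a bounded linear function of $v$, and so is zero. By compactness,
$$J(M)\to J(I)\quad\text{implies}\quad\mathbb E\,T^\top(I-M)T\to0.\tag{10}$$

**An upper bound for isotropic embeddings.** Let $D_p(f)=\log\sigma(\mathbb S)-h_p(f)$, the Rényi divergence of $f$ from the uniform law. For $0<p\le1$, Rényi divergence is nondecreasing and continuous in $p$, obeys data processing, and is weakly lower semicontinuous (van Erven and Harremoës, 2014).

The direction of a centered Gaussian has density $(z^\top e^Ez)^{-K/2}$ relative to the uniform law, for some traceless symmetric $E$. By (2), the uniform law is the closest of these laws to an isotropic $f_W$ in Kullback–Leibler divergence. Data processing now gives
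$$D_p(f_W)\le D_1(f_W)\le J(M_W).\tag{11}$$

**A nearly optimal isotropic embedding.** Let $v$ be an invertible linear image of $T+g\in\mathbb R^r$ with $\mathbb Evv^\top=I$, and let $g'$ be an independent standard Gaussian in $\mathbb R^{K-r}$. On symmetric matrices with $\|\Lambda-I\|\le1/2$, the continuous map
$$\Lambda\mapsto\Big(\mathbb E\frac{Kvv^\top}{|\Lambda v|^2+|g'|^2}\Big)^{-1/2}$$
tends uniformly to $I$ as $K\to\infty$. By Brouwer's theorem it has a fixed point $\Lambda_K\to I$.

The direction $z$ of $(\Lambda_Kv,g')$ is isotropic. The fixed-point equation gives the first block of its second moment, and symmetry and the trace give the rest. Its density $f_K$ therefore lies in $\mathcal F$.

The first $r$ coordinates of $\sqrt Kz$ converge in law to $v$ under $f_K$, and to a standard Gaussian under the uniform law. Apply data processing and lower semicontinuity at a fixed order below one, and then let that order increase to one. This gives
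$$\liminf_{K\to\infty}D_{1-2/m}(f_K)\ge J(I).$$
By (11), every optimal parameter in either regime has $J(M_W)\ge J(I)-o(1)$ as $K\to\infty$. By (10), for $K\ge K_0$ they all satisfy $\mathbb E|T-\Pi_WT|\le\delta/4$. Section A.6 then gives $\mathbb E_T|T-\Pi_{\hat W}T|\le\delta/2$ whp.

**Classification error.** The decision regions of $B$ are convex sets in a projection of dimension $r$. Weak convergence to an absolutely continuous law is uniform over convex sets (Ranga Rao, 1962). By Lemma 2 and compactness of the limit laws, $\operatorname{err}(B)$ is thus within $o(1)$ of its population value, uniformly in $B$.

Replacing $T$ by $\Pi_{\hat W}T$ changes each population error by at most $\frac12\mathbb E_T|T-\Pi_{\hat W}T|\le\delta/4$, by the total variation bound for shifted Gaussians. The new signal lies in a subspace of dimension at most $r$ inside the column space of $\hat W$. Take $K_0\ge2r$. Then some orthogonal map fixes that subspace pointwise and carries the columns of $B$ into the column space of $\hat W$. The resulting classifier has the form $\hat WB'$, and has the same error as $B$ under the new signal. Returning to $T$ costs another $\delta/4$, which completes the proof. ∎
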